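# Follow the Leader with Example Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with an arbitrary hypothesis class and an arbitrary bounded loss. The examples are independent, but their distribution changes from trial to trial in an unknown way. Empirical risk minimization, i.e. Follow the Leader, can then have linear regret even if only two distributions ever occur.

We show that it is enough to delete each example with a fixed probability before minimizing. For every class with Rademacher complexity at most $\sqrt{Dn}$ and every sequence of distributions, the regret is $O(\sqrt D\sum_t\sqrt{v_t})$, where $v_t$ measures how new the $t$-th distribution is. If the examples come from $S$ unknown sources in any order, this is $O(\sqrt{SDT})$, which is optimal among all algorithms. For VC dimension $d$, the regret is also $\tilde O(\sqrt{SdL^*}+Sd)$, where $L^*$ is the loss of the best hypothesis. If the distributions merely have densities at most $S$ with respect to an unknown probability measure, the regret is $O(\sqrt{SDT\ln T})$.

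The algorithm needs no tuning and only minimizes over subsets of the observed data. It has constant regret when one of finitely many hypotheses is best by a fixed gap. It keeps the $\sqrt{ST}$ rate against adaptive smoothed adversaries, at the price of a factor $d$ and logarithms.

**Keywords:** Online learning, regret bounds, Follow the Leader, dropout, distribution shift, oracle efficiency

## 1. Introduction

In each trial $t=1,\dots,T$, a learner chooses a hypothesis from a class $\mathcal H$, receives an example $z_t$, and pays the loss of its hypothesis on that example. Its *regret* is its total loss minus that of the best hypothesis in hindsight. When $\mathcal H$ is too large to enumerate, the natural algorithm is *Follow the Leader* (FTL), which minimizes the loss on the past examples. FTL works for i.i.d. data, but fails if the data alternate between two distributions.

Van Erven, Kotłowski and Warmuth (2014) repaired FTL for a finite set of experts by dropping losses at random. Without tuning, this gives optimal regret in terms of $L^*$, and constant regret on easy data. Their method uses a separate coin for every expert, so it cannot be run on a large class. They asked whether dropping the entire loss vector has the same two properties. That version just deletes training examples and applies to any class. On worst-case sequences, however, its regret can grow linearly with the number of experts (see Kotłowski and Warmuth, 2015; Li and Tewari, 2018). This appears to rule it out for the classes on which it would be most useful.

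For such classes the worst case is often hopeless anyway, since not even thresholds can be learned. Much work therefore assumes some randomness in the inputs. Lazaric and Munos (2012) treat i.i.d. inputs with adversarial labels. Wu et al. (2023) allow $S$ input distributions and obtain regret $O(\sqrt{SdT\ln T})$. Blanchard (2025) obtains $\tilde O(\sqrt{SdT})$ for *smoothed* inputs, whose densities are at most $S$ with respect to an unknown base measure. All of these algorithms work with explicit covers of the class.

Algorithms that use only an optimization oracle are known when the base measure can be sampled (Block et al., 2022; Haghtalab et al., 2022) or the model is well specified (Block et al., 2024). Buzaglo and Hazan (2026) treat binary classification with i.i.d. inputs. For inputs whose unknown distribution changes $S$ times, Wu et al. (2024) obtain regret $\tilde O(S^{1/5}T^{4/5})$ with an oracle.

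We show that, for independent data, deleting examples attains the optimal rates for any bounded loss, without knowledge of the distributions. The main theorem holds for every sequence of distributions. It bounds the regret by how poorly each distribution is covered by its predecessors. It also extends to nonparametric classes, and it has a version in terms of $L^*$. So both properties that van Erven et al. asked about hold for whole-example dropout, up to logarithms, when the data come from a bounded number of sources.

Several of the works above allow adaptive adversaries, whereas our optimal bounds need independence. For adaptive smoothed adversaries we prove $\tilde O(d^{3/2}\sqrt{ST})$, which falls short of the optimum by a factor $d$.

The closest earlier argument is that of Haghtalab et al. (2022), who hide the newest example among a Poisson number of artificial samples from the known base measure. We have no such samples. Instead, we use Bessel's inequality on the dropout coins to show that the deleted examples can stand in for the next one. The regret then becomes a weighted gap between test and training loss, in the spirit of the link between stability and generalization (Shalev-Shwartz et al., 2010).

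Some questions remain open.

1. Is the extra factor $d$ against adaptive adversaries necessary for this algorithm?
2. Can the factor $\sqrt{\ln T}$ for smoothed data be removed?
3. Does dropout help when the optimizer only finds local minima?

**Outline** Section 2 defines the algorithm and the quantities $v_t$. Section 3 proves the main bound and states a matching lower bound. Section 4 gives the bound in terms of $L^*$. Sections 5 and 6 treat easy data and adaptive adversaries. Three proofs are deferred to the appendix.

## 2. Example Dropout

**Setting** Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss function. Except in Section 6, the examples $z_t\sim q_t$ are independent, and $q_1,\dots,q_T$ are arbitrary and unknown. The learner picks $\hat h_t$ before seeing $z_t$, and its regret is
$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\ell(\hat h_t,z_t)-L^*,\qquad L^*=\mathbb E\min_{h}\sum_{t=1}^T\ell(h,z_t).
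$$
We assume that minima are attained and that all choices and suprema are measurable.

> **Algorithm 1: Follow the Leader with Example Dropout (ED)**
>
> **Parameter:** dropout probability $\alpha\in(0,1)$. Write $\beta=1-\alpha$.
>
> For $t=1,\dots,T$:
> 1. Pick $\hat h_t$ minimizing $\widetilde L_{t-1}(h)=\sum_{s<t}b_s\ell(h,z_s)$.
> 2. Observe $z_t$ and suffer $\ell(\hat h_t,z_t)$.
> 3. Independently set $b_t=0$ (drop $z_t$) with probability $\alpha$, and $b_t=1$ otherwise.

Ties may be broken by any rule that does not look at the dropped examples. The choice $\alpha=1/2$ works in all our results. No optimization is needed after a trial that is dropped or in which $\hat h_t$ has zero loss.

The following classical example shows that some perturbation is necessary.

**Proposition 2.1** *For $\alpha=0$ and even $T$, the regret can be $T/2$ with two hypotheses and two distributions.*

**Proof** Alternate deterministically between the loss vectors $(1,0)$ and $(0,1)$, and break ties towards the first hypothesis. FTL loses in every trial. ∎

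**Complexity of the class** For independent uniform signs $\varepsilon_s$, let
$$
\operatorname{Rad}(n)=\sup_{z_1,\dots,z_n}\mathbb E\sup_h\sum_{s=1}^n\varepsilon_s\ell(h,z_s).
$$
The standard bound $\operatorname{Rad}(n)\le\sqrt{Dn}$ holds with $D=2\ln|\mathcal H|$ for finite classes, and with $D=O(d)$ for binary losses of VC dimension $d$. It also holds, with $D$ independent of the dimension, for norm-bounded linear predictors with Lipschitz losses and for principal component analysis.

**Novelty of the data** We identify each $q_t$ with its density with respect to a common dominating measure, which we omit from integrals.

**Definition 2.2** *For $z$ with $q_t(z)>0$, the* coverage *of $z$ and the* novelty *of trial $t$ are*
$$
n_t(z)=\sum_{s\le t}\min\Big\{1,\frac{q_s(z)}{q_t(z)}\Big\}\in[1,t],\qquad v_t=\mathbb E\frac1{n_t(z_t)}.
$$

For i.i.d. data, $v_t=1/t$. We say that the data have *$S$ sources* if at most $S$ of the $q_t$ are distinct. More generally, they have *envelope $S$* if $\int\max_tq_t\le S$. The latter holds in each of these cases:

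- There are $S$ sources.
- $q_t\le S\mu$ for some probability measure $\mu$.
- The total variation distances between consecutive $q_t$ sum to at most $S-1$.
- Examples are pairs $(x,y)$ with $y$ in a finite set $\mathcal Y$, and the inputs have envelope $S/|\mathcal Y|$. The labelling rule may change arbitrarily in every trial.

Part (b) of the next lemma is a variant of the surprise lemma of Block et al. (2024).

**Lemma 2.3** *(a) With $S$ sources, $\sum_t\sqrt{v_t}\le2\sqrt{ST}$.*

*(b) Let $m_t(u)=q_t\{z:n_t(z)\le u\}$. With envelope $S$, we have $\sum_tm_t(u)\le2Su$ for all $u>0$, and $\sum_tv_t\le1+2S\ln T$.*

**Proof** (a) At the $j$-th use of a source, $n_t\ge j$. A source used $T_i$ times therefore contributes at most $2\sqrt{T_i}$. Now apply the Cauchy–Schwarz inequality.

(b) Fix $z$, and let $I$ be the set of trials with $q_t(z)>0$ and $n_t(z)\le u$. Put $Q=\sum_{t\in I}q_t(z)$, $M=\max_tq_t(z)$ and $J(x)=|\{t\in I:q_t(z)>x\}|$. If $I$ is nonempty, then
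$$
uQ\ge\frac12\sum_{s,t\in I}\min\{q_s(z),q_t(z)\}=\frac12\int_0^MJ(x)^2\,dx\ge\frac{Q^2}{2M}.
$$
So $Q\le2uM$, and integrating over $z$ gives the first claim. The second follows from
$$
\sum_tv_t=\int_1^\infty\sum_tm_t(u)\frac{du}{u^2}\le\int_1^\infty\min\{T,2Su\}\frac{du}{u^2}. \qquad ∎
$$

## 3. Regret Bounded in Terms of Novelty

**Theorem 3.1** *Suppose $\operatorname{Rad}(n)\le\sqrt{Dn}$ for all $n$, where $D\ge1$. For every sequence of distributions, the regret of ED satisfies*
$$
\mathcal R_T\le4\sqrt{\frac D{\alpha\beta}}\sum_{t=1}^T\sqrt{v_t}+\frac2\alpha\sum_{t=1}^Tv_t.
$$
*For fixed $\alpha$, this is $O(\sqrt{SDT})$ with $S$ sources and $O(\sqrt{SDT\ln(eT)})$ with envelope $S$.*

By conditioning, the last two bounds also hold when the sequence $(q_t)$ is random and the examples are independent given that sequence. This includes hidden Markov models with $S$ states, with no mixing assumption.

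No algorithm improves on the bound for $S$ sources, even with unlimited computation.

**Theorem 3.2** *Let $S$ divide $T$, and let $Sd\le L\le T$. There is a classification problem of VC dimension $d$ on which every learner, proper or not, has regret at least $\sqrt{SdL}/10$ for some data with $S$ sources and $L^*\le L$.*

For larger classes, the envelope bound has no logarithmic factor.

**Theorem 3.3** *Suppose $\operatorname{Rad}(n)\le Cn^p$ for all $n$, where $1/2<p<1$. With envelope $S$, ED has regret $O(S^{1-p}T^p)$, where the constant depends only on $C$, $p$ and $\alpha$. No learner achieves a better order for all such classes.*

These two theorems are proved in Appendix A. We now prove Theorem 3.1. Define the *instability* at $z$ as
$$
\psi_t(z)=\ell(\hat h_t,z)-\Big(\min_h\{\widetilde L_{t-1}(h)+\ell(h,z)\}-\min_h\widetilde L_{t-1}(h)\Big).\tag{3.1}
$$
The bracket lies between $0$ and $\ell(\hat h_t,z)$, so $\psi_t(z)\in[0,1]$. The first step is the be-the-leader argument (Kalai and Vempala, 2005), applied to the kept losses as in van Erven et al. (2014).

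**Lemma 3.4** $\mathcal R_T\le\sum_t\mathbb E\psi_t(z_t)$.

**Proof** The increment $\min\widetilde L_t-\min\widetilde L_{t-1}$ equals $b_t$ times the bracket in (3.1) at $z=z_t$, and $b_t$ is independent of that bracket. So the expected brackets sum to $\mathbb E\min\widetilde L_T/\beta$. Moving the expectation over the coins inside the minimum shows that this is at most $L^*$. ∎

### 3.1. From the Next Example to the Dropped Examples

Fix $t$, and define the deterministic functions
$$
f(z)=\mathbb E\psi_t(z),\qquad f_s(z)=\mathbb E[\psi_t(z)\mid b_s=0]\quad(s<t).
$$
By independence, $\mathbb E\psi_t(z_t)=\int fq_t$. Where $q_t(z)>0$, set
$$
a_s(z)=\frac{\min\{1,q_s(z)/q_t(z)\}}{n_t(z)}\qquad(s\le t).
$$
These weights sum to one, and each is at most $1/n_t(z)$. A single $f_s(z)$ may be far from $f(z)$, but their weighted average cannot be much smaller.

**Lemma 3.5** *If $q_t(z)>0$, then*
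$$
f(z)\le2\sum_{s<t}a_s(z)f_s(z)+\frac2{\alpha\,n_t(z)}.
$$

**Proof** We suppress $z$. The variables $\chi_s=(\beta-b_s)/\sqrt{\alpha\beta}$ are orthonormal. Let $\delta_s=\mathbb E[\psi_t\mid b_s=0]-\mathbb E[\psi_t\mid b_s=1]$. Then $\mathbb E[\psi_t\chi_s]=\sqrt{\alpha\beta}\,\delta_s$ and $f_s-f=\beta\delta_s$. Bessel's inequality gives
$$
\sum_{s<t}(f_s-f)^2\le\frac\beta\alpha\mathbb E\psi_t^2\le\frac\beta\alpha f.
$$
Since $\sum_sa_s^2\le1/n_t$, the Cauchy–Schwarz inequality yields
$$
f-\sum_{s<t}a_sf_s=a_tf+\sum_{s<t}a_s(f-f_s)\le\frac1{n_t}+\sqrt{\frac{\beta f}{\alpha n_t}}\le\frac1{n_t}+\frac f2+\frac\beta{2\alpha n_t}.
$$
Rearrange, and use $2+\beta/\alpha\le2/\alpha$. ∎

### 3.2. From the Dropped Examples to Overfitting

Next we change measure from $q_t$ to $q_s$. Let
$$
\kappa_s(z)=\frac{\min\{1,q_t(z)/q_s(z)\}}{n_t(z)}
$$
where both densities are positive, and let $\kappa_s(z)=0$ elsewhere. Then $\kappa_sq_s=a_sq_t$, and hence
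$$
\sum_{s<t}\mathbb E\kappa_s(z_s)^2=\sum_{s<t}\int\kappa_sa_sq_t\le\int\frac{q_t}{n_t}=v_t.\tag{3.2}
$$
These weights occur only in the analysis. Define
$$
G_t=\mathbb E\sum_{s<t}(\beta-b_s)\,\kappa_s(z_s)\,\ell(\hat h_t,z_s).
$$
This is a weighted difference between the losses of $\hat h_t$ on the dropped and on the kept examples.

**Lemma 3.6** $\displaystyle\mathbb E\psi_t(z_t)\le\frac{2G_t}{\alpha\beta}+\frac{2v_t}\alpha$.

**Proof** Fix $s<t$. Let $h^0$ and $h^1$ be the choices of ED in trial $t$ when $b_s$ is set to $0$ and to $1$, with everything else unchanged. Let $L^0$ and $\psi^0$ be the values of $\widetilde L_{t-1}$ and $\psi_t$ when $b_s=0$. Since $h^1$ minimizes $L^0+\ell(\cdot,z_s)$,
$$
\psi^0(z_s)=\ell(h^0,z_s)-\ell(h^1,z_s)-\big(L^0(h^1)-\min L^0\big)\le\ell(h^0,z_s)-\ell(h^1,z_s).
$$
The random function $\psi^0$ has mean $f_s$ and is independent of $z_s$. Therefore
$$
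\begin{aligned}
\int a_sf_sq_t&=\mathbb E\big[\kappa_s(z_s)\psi^0(z_s)\big]\\
&\le\mathbb E\big[\kappa_s(z_s)\big(\ell(h^0,z_s)-\ell(h^1,z_s)\big)\big]
=\frac{\mathbb E\big[(\beta-b_s)\kappa_s(z_s)\ell(\hat h_t,z_s)\big]}{\alpha\beta}.
\end{aligned}
$$
Sum over $s$, and combine with Lemma 3.5 integrated against $q_t$. ∎

### 3.3. Bounding the Overfitting

**Lemma 3.7** *If $\operatorname{Rad}(n)\le\sqrt{Dn}$ for all $n$, then for any finite list of examples $z_s$ and weights $c_s\ge0$,*
$$
\mathbb E\sup_h\sum_s\varepsilon_sc_s\ell(h,z_s)\le\sqrt{\pi D/2}\;\|c\|_2.
$$

**Proof** We may assume $\|c\|_2=1$. Apply the hypothesis to a list of length $n$ that contains $k_s$ copies of $z_s$, divide by $\sqrt n$, and let $n\to\infty$ with $k_s/n\to c_s^2$. The normalized sums of signs converge in law to $c_sg_s$, for independent standard Gaussians $g_s$. They have bounded second moments, and the supremum is a Lipschitz function of them. Hence $\mathbb E\sup_h\sum_sg_sc_s\ell(h,z_s)\le\sqrt D$. Now write $g_s=\varepsilon_s|g_s|$ and apply Jensen's inequality, using $\mathbb E|g_s|=\sqrt{2/\pi}$. ∎

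**Proof of Theorem 3.1** Replace $\hat h_t$ in $G_t$ by a supremum over $h$, and symmetrize with independent copies $b_s'$ of the coins. This gives
$$
G_t\le\mathbb E\sup_h\sum_{s<t}\varepsilon_s|b'_s-b_s|\,\kappa_s(z_s)\,\ell(h,z_s).\tag{3.3}
$$
We have $\mathbb E|b_s'-b_s|^2=2\alpha\beta$. So Lemma 3.7, Jensen's inequality and (3.2) give $G_t\le\sqrt{\pi D\alpha\beta v_t}$. Insert this into Lemmas 3.6 and 3.4. The two special cases follow from Lemma 2.3, using $v_t\le\sqrt{v_t}$ and $\sum_t\sqrt{v_t}\le\sqrt{T\sum_tv_t}$. ∎

## 4. Regret Bounded in Terms of the Loss of the Best Hypothesis

Let $K$ bound the number of distinct loss vectors that $\mathcal H$ produces on any $2T$ examples. We may take $K=|\mathcal H|$, or $K=(2T+1)^d$ for binary losses of VC dimension $d$. Let $N_t$ be the essential infimum of $n_t$ under $q_t$.

**Theorem 4.1** *Let $B=\frac{3\ln K+2}{\alpha\beta}\sum_t1/N_t$. Then the regret of ED satisfies*
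$$
\mathcal R_T\le10\sqrt{BL^*}+48B.
$$

With $S$ sources, $\sum_t1/N_t\le S(1+\ln T)$. For VC classes the regret is then $\tilde O(\sqrt{SdL^*}+Sd)$, which matches Theorem 3.2 up to logarithms.

**Proof** We use the standard fact that $\mathbb E\max_{i\le K}X_i\le(\ln K)/\theta$ whenever $\mathbb Ee^{\theta X_i}\le1$ for all $i$.

Fix $t$ and $\lambda\in(0,1]$. Write $N=N_t$ and
$$
Y_s(h)=\kappa_s(z_s)\ell(h,z_s)\in[0,1/N],\qquad\hat r(h)=\sum_{s<t}Y_s(h),\qquad r(h)=\int\ell(h,\cdot)\,q_t.
$$
Note that $\mathbb E\hat r(h)\le r(h)$ for each fixed $h$.

Given the examples, the variables $\lambda N(\beta-b_s)Y_s(h)$ are independent, centered and at most $1$. Their variances sum to at most $\lambda^2N\alpha\beta\,\hat r(h)$. Since $e^x\le1+x+x^2$ for $x\le1$, the fact applies with $\theta=\lambda N$:
$$
\mathbb E\sup_h\Big[\sum_{s<t}(\beta-b_s)Y_s(h)-\lambda\alpha\beta\,\hat r(h)\Big]\le\frac{\ln K}{\lambda N}.\tag{4.1}
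$$

Let primes refer to an independent copy of the examples. Jensen's inequality and random swaps of $z_s$ with $z_s'$ give
$$
\mathbb E\sup_h[\hat r-3r]\le\mathbb E\sup_h[\hat r-3\hat r']=\mathbb E\sup_h\sum_{s<t}\big[2\varepsilon_s(Y_s-Y_s')-(Y_s+Y_s')\big]\le\frac{2\ln K}N.\tag{4.2}
$$
The last step uses the fact with $\theta=N/2$, which is valid because $\cosh x\le e^{x^2/2}$ and $N(Y_s-Y_s')^2\le Y_s+Y_s'$.

Now $\mathbb Er(\hat h_t)=\mathbb E\ell(\hat h_t,z_t)$ and $\alpha\beta\le1/4$. So (4.1) and (4.2) imply
$$
G_t\le3\lambda\alpha\beta\,\mathbb E\ell(\hat h_t,z_t)+\frac{3\ln K}{2\lambda N_t}.
$$
Since $v_t\le1/N_t$, Lemmas 3.4 and 3.6 give $\mathcal R_T\le6\lambda(L^*+\mathcal R_T)+B/\lambda$. For $\lambda\le1/12$, this implies $\mathcal R_T\le12\lambda L^*+2B/\lambda$. Take $\lambda=\min\{1/12,\sqrt{B/(6L^*)}\}$. ∎

## 5. Constant Regret on Losses with a Gap

Under the gap condition of van Erven et al. (2014), ED inherits the behavior of FTL, whatever the novelty. The argument is standard.

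**Theorem 5.1** *Let $|\mathcal H|=K$ and $\gamma\in(0,1]$. Suppose $\mathbb E[\ell(h,z_t)-\ell(h^*,z_t)]\ge\gamma$ for all $t$ and all $h\ne h^*$. Then*
$$
\mathcal R_T\le1+\frac{3(1+\ln K)}{\beta^2\gamma^2}.
$$

**Proof** Hoeffding's inequality gives $\Pr(\hat h_t\ne h^*)\le\min\{1,Ke^{-\beta^2\gamma^2(t-1)/2}\}$. These probabilities sum to at most $1+2(1+\ln K)/(\beta\gamma)^2$. Hoeffding's lemma gives $\mathbb Ee^{2\gamma(\ell(h^*,z_t)-\ell(h,z_t))}\le1$ for all $h$. So the expected total loss of $h^*$ exceeds $L^*$ by at most $(\ln K)/(2\gamma)$. ∎

## 6. Regret Against Adaptive Adversaries

Lemma 3.6 fails if later examples depend on a dropped one. The $\sqrt{ST}$ rate nevertheless survives.

**Theorem 6.1** *Suppose the losses are binary and $\{\ell(h,\cdot):h\in\mathcal H\}$ has VC dimension $d\ge1$. Suppose the conditional law $q_t$ of $z_t$ given $z_1,\dots,z_{t-1}$ always satisfies $q_t\le S\mu$, for an unknown probability measure $\mu$. Then, for $T\ge2$, ED with $\alpha=1/2$ has*
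$$
\mathcal R_T=O\big(d^{3/2}\sqrt{ST}\,\ln^{7/2}(2ST)\big).
$$

Here the coins are independent of the data. If the adversary also sees past predictions, redrawing all coins in every trial gives the same bound, because the expected loss in each trial is then the same function of the examples. The proof is in Appendix B.

## Appendix A. Proof Details for Section 3

### A.1. Proof of Theorem 3.2

We combine the usual binary search on thresholds with biased labels. For $L=T$, a bound of this order appears in Wu et al. (2023).

Inputs are pairs $(i,x)\in\{1,\dots,d\}\times(0,1)$, and the hypotheses are $h_\theta(i,x)=\mathbf 1[x<\theta_i]$, with zero-one loss. There is also a null example, on which every prediction has loss zero.

Draw independent uniform signs $u_{i,j}$ for $i\le d$ and $j\le S$. Set
$$
x_{i,1}=\tfrac12,\qquad x_{i,j+1}=x_{i,j}+2^{-j-1}u_{i,j},\qquad\theta_i=x_{i,S+1}.
$$
Then $h_\theta(i,x_{i,j})=1$ exactly when $u_{i,j}=1$.

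Let $\delta=\sqrt{Sd/(6L)}\le1/2$. Source $j$ is used in the $j$-th block of $T/S$ trials. With probability $1-L/T$ it outputs the null example. Otherwise it outputs $(i,x_{i,j})$ for a uniform $i$, with a label that agrees with $h_\theta$ with probability $(1+\delta)/2$. Clearly $L^*\le L$.

Fix all signs except $u_{i,j}$. Up to the end of block $j$, this sign affects only the labels of $(i,x_{i,j})$. So the Kullback–Leibler divergence between the two resulting laws of those data is
$$
\frac L{Sd}\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3L\delta^2}{Sd}=\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, in each non-null trial, the learner disagrees with $h_\theta$ with probability at least $1/4$, on average over the signs. Each disagreement costs $\delta$ in expectation. The average regret is therefore at least $L\delta/4\ge\sqrt{SdL}/10$, and some choice of signs attains this. ∎

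### A.2. Proof of Theorem 3.3

Write $\kappa_s=\rho_s/n_t$ with $\rho_s\in[0,1]$, and substitute
$$
\frac1{n_t}=\int_1^\infty\mathbf 1[n_t\le u]\frac{du}{u^2}
$$
into (3.3). Move the integral outside the supremum. By Jensen's inequality, we may then replace each $\rho_s(z_s)$ by an independent Bernoulli variable with that mean. For each $u$, this leaves an unweighted Rademacher sum whose expected number of terms is at most
$$
\sum_{s<t}\int\min\{q_s,q_t\}\,\mathbf 1[n_t\le u]\le u\,m_t(u).
$$
By concavity of $x\mapsto x^p$ and Lemma 2.3(b),
$$
\sum_tG_t\le CT\int_1^\infty u^{p-2}\min\Big\{1,\frac{2Su}T\Big\}^pdu\le C\Big(\frac1{2p-1}+\frac1{1-p}\Big)(2S)^{1-p}T^p.
$$
The same integral, without the factor $C$, bounds $\sum_tv_t$. Lemmas 3.4 and 3.6 give the upper bound.

For the lower bound, apply Theorem 3.2 with $L=T$ and $d=T/S$, and multiply all losses by $d^{p-1}$. Then $\operatorname{Rad}(n)=O(d^{p-1}\min\{n,\sqrt{dn}\})=O(n^p)$, while the regret is at least $S^{1-p}T^p/10$. ∎

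## Appendix B. Proof of Theorem 6.1

We compare ED with exponential weights on a finite net. The two seldom disagree on past examples, and smoothness transfers this to the next example. Let $\Lambda=C_0d\ln(2ST)$ for a sufficiently large absolute constant $C_0$.

### B.1. A Finite Net

Let $n=T\lceil3S\ln T\rceil$. A class of VC dimension $d$ has $\epsilon$-covers in $L_1(\mu)$ of size $(2/\epsilon)^{O(d)}$ (Haussler, 1995). So there are a set $\mathcal N\subseteq\mathcal H$ with $|\mathcal N|\le e^{\Lambda/2}/T$ and a map $h\mapsto\bar h\in\mathcal N$ such that
$$
\mu\{z:\ell(h,z)\ne\ell(\bar h,z)\}\le1/n.
$$
Call a list of examples *good* if, for every $h$, the losses of $h$ and $\bar h$ differ on at most $\Lambda/2$ of its entries.

The data are good with probability at least $1-2/T^2$. To see this, generate each $z_t$ by rejection sampling from one i.i.d. stream with law $\mu$, following the coupling idea of Haghtalab et al. (2021). Each draw is accepted with probability $1/S$. So $n$ draws suffice, except with probability $1/T^2$.

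For these $n$ draws, with empirical measure $\hat\mu$, we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets $A$ with growth function $\Pi$, it states that with probability at least $1-\delta$, all $A$ satisfy
$$
\hat\mu(A)-\mu(A)\le2\sqrt{\hat\mu(A)\ln(4\Pi(2n)/\delta)/n}.
$$
Disagreement sets of pairs of hypotheses have $\Pi(2n)\le(2n+1)^{2d}$. Taking $\delta=1/T^2$ proves the claim.

Let $F(L)=-\ln\sum_{g\in\mathcal N}e^{-L(g)}$. Draw $g_t\in\mathcal N$ with probability proportional to $e^{-\widetilde L_{t-1}(g)}$, and let $\bar h_t$ be the net point of $\hat h_t$. Define
$$
\varphi_t(z)=\Pr\big(\ell(g_t,z)\ne\ell(\bar h_t,z)\mid z_1,\dots,z_{t-1}\big).
$$
For fixed coins and examples,
$$
\ell(\bar h_t,z)-\big[F(\widetilde L_{t-1}+\ell(\cdot,z))-F(\widetilde L_{t-1})\big]=\ln\mathbb E_{g_t}e^{\ell(\bar h_t,z)-\ell(g_t,z)}\le2\Pr\nolimits_{g_t}\big(\ell(g_t,z)\ne\ell(\bar h_t,z)\big).
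$$
Now telescope as in Lemma 3.4, using $F(0)=-\ln|\mathcal N|$ and $F(L)\le\min_{\mathcal N}L$. Replacing $\hat h_t$ by $\bar h_t$ costs at most $S/n$ per trial. Restricting the comparator to $\mathcal N$ costs at most $\Lambda/2+1$ in expectation. Hence
$$
\mathcal R_T\le O(\Lambda)+2\sum_t\mathbb E\varphi_t(z_t).\tag{B.1}
$$

### B.2. Disagreement on Past Examples

**Lemma B.1** *If $z_1,\dots,z_{t-1}$ is good, then for $\tau\in(0,1]$,*
$$
|\{s<t:\varphi_t(z_s)\ge\tau\}|=O(\Lambda^3\ln^2T/\tau^2).
$$

**Proof** Fix the examples, and let $I$ be this set. It does not depend on the coins. Write $L=\widetilde L_{t-1}$ and
$$
\sigma_s=1-2b_s,\qquad\Delta_s=\ell(\hat h_t,z_s)-\ell(g_t,z_s),\qquad r=\sum_{s\in I}\Delta_s^2.
$$
Goodness gives $\tau|I|\le\mathbb Er+\Lambda$, so we bound $\mathbb Er$. Consider the event
$$
E=\Big\{L(g_t)-L(\hat h_t)\le\Lambda\ \text{ and }\ \Big|\sum_{s\in I}\sigma_s\Delta_s\Big|\le2\sqrt{r\Lambda}\Big\}.
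$$
Since $\min_{\mathcal N}L\le L(\hat h_t)+\Lambda/2$, the first condition fails with probability at most $|\mathcal N|e^{-\Lambda/2}\le1/T$. The second fails with probability at most $1/T$, by Hoeffding's inequality and a union bound over at most $(T+1)^{2d}$ pairs of loss vectors.

Fix $x\ge x_0=576^2\Lambda^3$, and set $\epsilon=576\Lambda^2/x\le1/(576\Lambda)$. Flip each coin in $I$ independently with probability $\epsilon$, and let $L'$ be the resulting kept loss. It has the same law as $L$, so
$$
\mathbb E\big[L'(\hat h_t)-\min L'\big]=\mathbb E\big[L'(\hat h_t)-L(\hat h_t)\big]=\epsilon\,\mathbb E\sum_{s\in I}\sigma_s\ell(\hat h_t,z_s)\le\epsilon\sqrt{2|I|\Lambda}.\tag{B.2}
$$

For a lower bound, condition on the original coins and on $g_t$, and suppose that $E$ holds and $r\ge x$. Then
$$
L'(\hat h_t)-L'(g_t)\ge Y-\Lambda-2\epsilon\sqrt{r\Lambda},
$$
where $Y$ is a sum of independent centered variables in $[-1,1]$, with variance $V=r\epsilon(1-\epsilon)\ge1$. Since $\mathbb EY^4\le4V^2$, Hölder's inequality gives $\mathbb E|Y|\ge\sqrt V/2$. Thus $\mathbb E\max\{Y,0\}\ge\sqrt{r\epsilon}/6$. The conditional expectation of the nonnegative variable $L'(\hat h_t)-\min L'$ is therefore at least
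$$
\frac{\sqrt{r\epsilon}}6-\Lambda-2\epsilon\sqrt{r\Lambda}\ge\frac{\sqrt{r\epsilon}}{12}-\Lambda\ge\Lambda.
$$
Comparison with (B.2) gives $\Pr(E,\ r\ge x)=O(\Lambda^{3/2}\sqrt{|I|}/x)$. Integrating over $x\le T$ yields
$$
\tau|I|\le\mathbb Er+\Lambda=O\big(\Lambda^3+\Lambda^{3/2}\sqrt{|I|}\ln T\big),
$$
and the lemma follows. ∎

### B.3. Disagreement on the Next Example

**Lemma B.2** *For $\tau\in(0,1]$, we have $\mathbb E\sum_{s\le t}q_s\{\varphi_t\ge\tau\}\le W_\tau$, where $W_\tau=O(\Lambda^3\ln^2T/\tau^2)$.*

**Proof** We use the sampling device of Schapire et al. (1998). Let $m=\lceil12\ln T/\tau\rceil$. Each list of $m$ pairs from $\mathcal N$ defines the set $U$ of examples on which at least $\tau m/2$ of the pairs have different losses. There are at most $|\mathcal N|^{2m}$ such sets. For each fixed $U$, the process
$$
\exp\Big(\sum_{s<t}\big(\tfrac12q_s(U)-\mathbf 1[z_s\in U]\big)\Big)
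$$
is a supermartingale. So even a data-dependent choice of $U$ satisfies
$$
\mathbb E\sum_{s<t}q_s(U)\le2\,\mathbb E|\{s<t:z_s\in U\}|+4m\ln|\mathcal N|.\tag{B.3}
$$

Given the past examples, draw the $m$ pairs independently from the law of $(\bar h_t,g_t)$. By Chernoff's bounds, a point with $\varphi_t\ge\tau$ falls outside $U$ with probability at most $e^{-\tau m/8}\le1/T$. A point with $\varphi_t<\tau/4$ falls inside with probability at most $e^{-\tau m/12}\le1/T$. Hence some $U$ satisfies
$$
\sum_{s<t}q_s\big(\{\varphi_t\ge\tau\}\setminus U\big)+|\{s<t:z_s\in U,\ \varphi_t(z_s)<\tau/4\}|\le2.
$$
Apply (B.3) to this set, and then Lemma B.1 at level $\tau/4$. The term $s=t$ and the event that the data are not good each contribute $O(1)$. ∎

To finish, define $n_t$ from the realized conditional laws. Lemma 2.3(b) holds for every realization. Where $n_t>u$, we have $q_t\le u^{-1}\sum_{s\le t}q_s$. Therefore, for every $u>0$,
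$$
\sum_t\mathbb E\,q_t\{\varphi_t\ge\tau\}\le2Su+\frac{TW_\tau}u.
$$
The best choice of $u$ makes this $O(\Lambda^{3/2}\sqrt{ST}\ln T/\tau)$. Finally,
$$
\varphi_t\le\frac2T+\sum_\tau2\tau\,\mathbf 1[\varphi_t\ge\tau],
$$
where $\tau$ ranges over the powers of $1/2$ in $[1/T,1]$. Substituting into (B.1) gives $\mathcal R_T=O(\Lambda^{3/2}\sqrt{ST}\ln^2T)$, which proves the theorem. ∎
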